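# Short proofs, with corrections, of two theorems on a maximum depth estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Zuo and Lai (2009) stated the limit distribution and the finite sample breakdown point of a maximum projection depth estimator. We show that neither theorem is correct as printed, and we give short proofs of corrected versions. For the limit theorem we assume their condition on the extremal directions, a uniform first-order version of their smoothness condition, and a mild condition on either the weight function or the tails. The rescaled estimation error then approaches the set of minimizers of a random convex function, which in asymmetric cases contains a scale term missing from the original. Convergence in distribution follows whenever the minimizer is almost surely unique. We prove uniqueness in dimensions one and two and show that it can fail in dimension four. Under the original hypotheses of the breakdown theorem, we find the exact breakdown point at every sample in general position. It has the published value outside an explicit null set of samples, on which it is smaller by $1/n$.

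**Keywords:** projection depth, maximum depth estimator, asymptotic distribution, breakdown point, general position

## 1 Introduction

A multivariate center can be defined as the point that looks least outlying in its worst one-dimensional projection. Tyler [1] suggested this estimator, and Zuo [2] studied it as the projection median. Its breakdown point is of particular interest because it can exceed the value $\lfloor (n-d+1)/2\rfloor/n$ reached by earlier affine equivariant estimators; see Rousseeuw [3].

Zuo and Lai [4] gained efficiency by centering each projection at a depth weighted mean. Their principal results are a limit distribution without symmetry (their Theorem 2) and a breakdown point (their Theorem 3). The proof of the first follows work on other deepest points by Nolan [5], Bai and He [6], Massé [7] and Zuo [2]. It passes through strong consistency, uniform Bahadur representations, a rate theorem and the argmax theorem. The second is proved by a case analysis in the plane, with higher dimensions left to analogy.

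We give shorter arguments for both. Neither can be proved exactly as printed, because Section 5 contains counterexamples. Three changes are forced:

* The limit must include the fluctuation of the scale estimator.
* The limiting minimizer need not be unique.
* General position does not suffice for the stated breakdown point.

Our limit theorem also uses two regularity conditions that are not stated in [4]; Remark 1 compares them with that paper. Our breakdown theorem covers every case admitted there.

For the limit theorem we fix one convergent path of the empirical process, after which everything is deterministic. A single exact identity gives the rate and the limit together. No Bahadur representation, preliminary consistency theorem or argmax theorem is needed. For the breakdown point, one compactness argument treats all dimensions. We use no result of [2], [4] or [7].

Several ingredients are borrowed. Pathwise inversion for quantiles goes back to Vervaat [8], and the limit theory of the univariate MAD to Hall and Welsh [9]. The splitting of the weighted mean is that of [4]; see also [10]. Reducing a supremum to its active directions is the idea of Danskin's theorem [11]; see Meitz and Shapiro [12] for minimax asymptotics with smooth criteria. The midpoint argument for uniqueness comes from [4, 5, 7]. In the breakdown proof, the lower bound on the scale is as in [1], the use of coincident outliers is as in [2, 4], and the translation argument is Donoho's [13].

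Section 2 defines the estimator. Sections 3 and 4 state the results on asymptotics and robustness. Section 5 gives the counterexamples, and Section 6 says what is left open. The lemmas and theorems are proved in the Appendix.

## 2 The maximum depth estimator

Let $X$ have distribution $F$ on $\mathbb R^d$. For a unit vector $u$, let $F_u$ be the distribution function of $u'X$, let $a_u$ be its median, and let $\sigma_u$ be its median absolute deviation (MAD). Given a weight function $w$ on $[0,1]$, put

$$K(z)=w\Big(\frac1{1+|z|}\Big),\qquad \mu_u=\frac{E\big[u'X\,K((u'X-a_u)/\sigma_u)\big]}{E\,K((u'X-a_u)/\sigma_u)} .$$

Since $\mu_{-u}=-\mu_u$ and $\sigma_{-u}=\sigma_u$, the outlyingness of $x$ can be written as

$$O(x,F)=\sup_{\|u\|=1}\frac{u'x-\mu_u}{\sigma_u}=\sup_{\|u\|=1}\frac{|u'x-\mu_u|}{\sigma_u}.$$

We set $0/0=0$ and $c/0=\infty$ for $c>0$. The functional $T(F)$ is the average of the minimizers of $O(\cdot,F)$. By convexity it is itself a minimizer, and this is all we use about it.

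For a sample $X^n=\{X_1,\dots,X_n\}$ with empirical distribution $F_n$, write $T_n=T(F_n)$ and $\hat a_u,\hat\sigma_u,\hat\mu_u$ for the sample versions. A sample median is the average of the two middle order statistics.

## 3 Asymptotics

### 3.1 Preliminary lemmas

In this section the $X_i$ are independent with law $F$. As in [4], $w$ is continuously differentiable on $[0,1]$, positive on $(0,1]$, and zero at $0$. Put

$$\theta=T(F),\qquad \lambda=O(\theta,F),\qquad V=\{u:\ \|u\|=1,\ u'\theta-\mu_u=\lambda\sigma_u\}.$$

**Assumption B1.** At $a_u$ and $a_u\pm\sigma_u$, the function $F_u$ has derivatives $f_u^0$ and $f_u^\pm$, and the difference quotients converge uniformly in $u$. Moreover $f_u^0>0$ and $f_u^++f_u^->0$.

**Assumption B2.** There is $c>0$ such that $\max_{u\in V}u't\ge c\|t\|$ for all $t\in\mathbb R^d$.

**Assumption B3.** Either $w(r)/r$ has bounded variation on $(0,1]$, or $E\log^p(1+\|X\|)<\infty$ for some $p>1$.

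**Remark 1.** (i) B2 is Assumption A3 of [4].

(ii) B1 replaces their A2. We drop the second derivative but require uniformity in $u$. Uniformity is not written in A2, although [4] uses it to obtain uniform representations of the median and MAD.

(iii) B3 is not in [4]. For the weight functions used there it holds for every $F$. For any other admissible $w$ it holds as soon as $X$ has a moment of some positive order, so Cauchy distributions are covered. The corresponding step in [4] uses a Lipschitz bound in $u$ whose constant is in fact of order $\|x\|$. That argument calls for the stronger condition $E\|X\|^2<\infty$.

We cite four standard facts about uniformly bounded classes of functions [14, Sections 1.10, 2.1, 2.5, 2.6 and 2.10]. Write $\mathbb G_ng=\sqrt n\int g\,d(F_n-F)$.

* **(E1)** The indicators of the slabs $\{x:s\le u'x\le t\}$, $-\infty\le s\le t\le\infty$, form a Donsker class.
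* **(E2)** The Donsker property passes to subclasses, finite unions, scalar multiples, symmetric convex hulls and uniform closures.
* **(E3)** A class is Donsker if its $L^2(F)$ bracketing numbers satisfy $\int_0^1\sqrt{\log N_{[\,]}(\eta)}\,d\eta<\infty$.
* **(E4)** For a Donsker class $\mathcal F$, there is a probability space carrying a copy of $X^n$ for each $n$ and a centered Gaussian process $\mathbb G$ with $\operatorname{Cov}(\mathbb Gg,\mathbb G\tilde g)=\operatorname{Cov}(g(X),\tilde g(X))$. On this space, almost surely, $\mathbb G_n\to\mathbb G$ uniformly on $\mathcal F$ and $\mathbb G$ is $L^2(F)$-continuous on $\mathcal F$.

For $\gamma=(\nu,a,b)$ in a compact box $\Gamma\subset\mathbb R^2\times(0,\infty)$, put

$$K_\gamma(y)=K((y-a)/b),\qquad \psi_\gamma(y)=(y-\nu)K_\gamma(y).$$

Let $\mathcal F$ consist of the slab indicators and all the functions $K_\gamma(u'x)$ and $\psi_\gamma(u'x)$.

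**Lemma 1.** *Under* B1, $\sigma_u>0$ *and* $a_u,\sigma_u,\mu_u,f_u^0,f_u^\pm$ *are continuous in* $u$. *Under* B3, $\mathcal F$ *is a uniformly bounded Donsker class.*

Choose $\Gamma$ so that its interior contains every $(\mu_u,a_u,\sigma_u)$, and work on the space given by (E4). With $z=(u'x-a_u)/\sigma_u$ and $D_u=\int K(z)\,dF(x)$, define the jointly Gaussian processes

$$A(u)=-\frac{\mathbb G\,1\{z\le0\}}{f_u^0},\qquad S(u)=-\frac{\mathbb G\,1\{|z|\le1\}+(f_u^+-f_u^-)A(u)}{f_u^++f_u^-},\tag{1}$$

$$Z(u)=\frac1{D_u}\Big\{\mathbb G\big[(u'x-\mu_u)K(z)\big]-\int\frac{u'x-\mu_u}{\sigma_u}K'(z)\big(A(u)+zS(u)\big)\,dF(x)\Big\}.\tag{2}$$

**Lemma 2.** *Under* B1 *and* B3, *almost surely* $A,S,Z$ *are continuous and, uniformly in* $u$,

$$\sqrt n\,(\hat a_u-a_u,\ \hat\sigma_u-\sigma_u,\ \hat\mu_u-\mu_u)\to(A(u),S(u),Z(u)).$$

In particular, $Z$ is the limit process denoted by the same letter in [4].

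### 3.2 Rate of convergence and limiting distribution

Let $\mathcal M$ be the set of minimizers over $\mathbb R^d$ of

$$M(t)=\max_{u\in V}\frac{u't-Z(u)-\lambda S(u)}{\sigma_u}.$$

**Theorem 1.** *Assume* B1–B3.

(i) *On the space given by* (E4), *almost surely* $\sqrt n(T_n-\theta)$ *is bounded and its distance from* $\mathcal M$ *tends to* $0$. *In particular,* $\sqrt n(T_n-\theta)=O_p(1)$.

(ii) *If* $\mathcal M$ *is almost surely a single point, then*

$$\sqrt n\,(T_n-\theta)\xrightarrow{d}\arg\min_{t\in\mathbb R^d}M(t).$$

(iii) *If* $d\le2$, *then* $\mathcal M$ *is almost surely a single point.*

**Remark 2.** Theorem 2 of [4] asserts the convergence in (ii) without the term $\lambda S(u)$, and its proof asserts uniqueness in every dimension. The two formulas agree when $\lambda=0$, that is, when $\mu_u=u'\theta$ for all $u$. This includes $d=1$ and all symmetric $F$. Examples 1 and 2 show that in general neither the extra term nor the uniqueness proviso can be removed.

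## 4 Finite sample breakdown point

The breakdown point $\mathrm{BP}(T_n,X^n)$ is the least fraction $j/n$ such that $T$ is unbounded over the samples obtained by replacing $j$ points of $X^n$.

In this section, as in Theorem 3 of [4], $w$ is continuous, $0\le w(r)\le Cr$, and $w>0$ on $[1/2,1]$. Put

$$h=\lfloor(n+k+1)/2\rfloor .$$

The denominator $\sigma_u$ of the outlyingness is now $\mathrm{MAD}_k$, the average of the $\lfloor(n+k)/2\rfloor$th and $h$th smallest absolute deviations from the median. The weights in $\mu_u$ still use $\mathrm{MAD}=\mathrm{MAD}_1$.

A sample is in *general position* if no hyperplane contains more than $d$ of its points. Call such a sample *regular* if, for every $v\ne0$, the hyperplanes parallel to $v$ that contain $d$ of its points have a point in common. In the plane this says that no two distinct lines through pairs of data points are parallel. Subsets of a regular sample are regular.

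**Theorem 2.** (i) *If* $d=1$, *then* $\mathrm{BP}(T_n,X^n)=\lfloor(n+1)/2\rfloor/n$.

(ii) *Let* $d\ge2$, $1\le k\le d-1$ *and* $n\ge2d-k+1$, *and let* $X^n$ *be in general position. If every subsample of size* $n-h+d$ *is regular, then*

$$\mathrm{BP}(T_n,X^n)=\frac{h-d+1}{n}=\frac{\lfloor(n-2d+k+3)/2\rfloor}{n}.\tag{3}$$

*Otherwise* $\mathrm{BP}(T_n,X^n)=(h-d)/n$.

(iii) *For* $d,k,n$ *as in* (ii), *Lebesgue-almost every sample is regular. Thus* (3) *holds almost surely for samples from an absolutely continuous distribution.*

**Remark 3.** In [4], formula (3) is asserted for all samples in general position with $n\ge2(d-1)^2+k+1$. That bound on $n$ implies ours. The planar proof there takes the intersection point of two data lines, and so misses the case of parallel lines.

## 5 Counterexamples

The first two examples share a construction. Let $d\in\{2,4\}$ and identify $x\in\mathbb R^d$ with $(\zeta_j)\in\mathbb C^{d/2}$. Put $Q(x)=\sum_j\operatorname{Re}\zeta_j^3$. Let $b$ be the MAD of a coordinate under the uniform law on the unit ball. Choose a smooth function $q$ with compact support in $(0,b)$ such that

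$$|q|\le1,\qquad \int q(r)r^{d+2}dr=0,\qquad \int q(r)r^{d+5}dr>0 .$$

Let $F$ have density proportional to $1+q(\|x\|)Q(x)$ on the unit ball.

The perturbation is odd, vanishes outside the ball of radius $b$, and integrates to zero over every half-space through the origin. Hence $a_u=0$ and $\sigma_u=b$. Also $f_u^+=f_u^-=f$ and $E(u'X)^2=\tau$ do not depend on $u$. The function $F_u(t)$ is smooth in $(u,t)$ for $|t|<1$, with positive derivative in $t$.

Since $Q$ is a harmonic cubic, Gaussian integration by parts gives $E[(u'N)Q(N)]=0$ and $E[(u'N)^3Q(N)]=6Q(u)$ for a standard normal vector $N$. Passing to polar coordinates, we get $E\,u'X=0$ and $E(u'X)^3=\kappa Q(u)$ for some $\kappa>0$.

Take $\varepsilon>0$ small, and an admissible $w$ for which $K(z)=1-\varepsilon z^2$ when $|z|\le1/b$. Then

$$D_u=D=1-\frac{\varepsilon\tau}{b^2},\qquad \mu_u=-\frac{\varepsilon\kappa\,Q(u)}{b^2D}.$$

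On the unit sphere, $Q$ has maximum $1$, attained exactly at the three cube roots of unity in each complex coordinate plane. The origin is interior to the convex hull of these points, so $O(x,F)>O(0,F)$ for $x\neq0$. Therefore $\theta=0$, the set $V$ consists of these points, and $\lambda=\varepsilon\kappa/(b^3D)>0$. Assumptions B1–B3 hold, as do all the hypotheses of Theorem 2 of [4].

For $u\in V$, substitution in (1) and (2) gives

$$S(u)=\mathbb Gs_u,\qquad Z(u)=\mathbb G\Big[o_u+\frac\lambda D\Big(2s_u-\frac{\varepsilon(u'x)^2}{b}\Big)\Big],\qquad s_u=\frac{1\{|u'x|>b\}}{2f}.\tag{4}$$

Here $o_u$ is a linear combination of the odd functions $u'x$, $(u'x)^3$ and $\operatorname{sign}(u'x)$.

**Example 1 (the scale term is needed).** Let $d=2$, so that $V=\{u_1,u_2,u_3\}$ with $\sum u_i=0$. The three terms in $M(t)$ have a sum that does not depend on $t$, so $M$ is least when they are equal. Let $\Delta$ denote the value at $u_1$ minus the value at $u_2$. Theorem 1 gives

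$$\sqrt n\,(u_1-u_2)'T_n\xrightarrow{d}\Delta Z+\lambda\Delta S,$$

whereas the formula of [4] gives the limit $\Delta Z$.

The function $\Delta s$ is even and has mean zero. It vanishes on the ball of radius $b$, outside which the density is even. It is therefore uncorrelated with $\Delta o$, and (4) yields

$$\operatorname{Cov}(\Delta Z,\Delta S)=\frac\lambda D\big(2\operatorname{Var}\Delta S+O(\varepsilon)\big).$$

Since $\operatorname{Var}\Delta S$ is positive and does not depend on $\varepsilon$, this covariance is positive for small $\varepsilon$. The true limiting variance is then strictly larger than the one given in [4].

**Example 2 (the minimizer need not be unique).** Let $d=4$, so that $V=V_1\cup V_2$ is a union of two triangles in orthogonal planes. Then $M(t_1,t_2)=\max\{M_1(t_1),M_2(t_2)\}$, where

$$\min M_j=-\frac1{3b}\sum_{u\in V_j}\big(Z(u)+\lambda S(u)\big).$$

By (4), $\min M_1-\min M_2=\mathbb Gg$ for a function $g$ that jumps across each hyperplane $u'x=b$, $u\in V$. Thus $\operatorname{Var}g(X)>0$, and the two minima differ almost surely. The coordinate $t_j$ with the smaller minimum can then vary in an open set without changing $M$. So $\mathcal M$ is almost surely not a single point. The same argument applies if $\lambda S$ is omitted.

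**Example 3 (general position is not enough).** Let $X^5$ be the vertices of a regular pentagon, with $d=2$ and $k=1$. The hypotheses of Theorem 3 of [4] hold, and that theorem gives the breakdown point $2/5$. Here $h=3$ and $n-h+d=4$. Any four vertices form a trapezoid, so Theorem 2(ii) gives the value $1/5$.

## 6 Concluding remarks

Theorem 2 determines the breakdown point in every case considered in [4]. Theorem 1 leaves two questions open. First, we have not proved it without B3 or without the uniformity in B1. Second, for $d\ge3$ we have not determined when $\mathcal M$ is a single point, even for symmetric $F$. Example 2 shows that the hypotheses of [4] do not guarantee this. Part (i) of Theorem 1 holds whether or not the minimizer is unique.

## Appendix

**Proof of Lemma 1.** With $L=\max|w'|$ we have $|K(z)|\le L/(1+|z|)$ and, for $z\neq0$, $|K'(z)|\le L/(1+|z|)^2$. Differentiation then shows that

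$$K_\gamma(y)\text{ and }\psi_\gamma(y)\text{ are bounded and Lipschitz in }(y,\gamma)\in\mathbb R\times\Gamma.\tag{5}$$

Assume B1. The medians of $u'X$ and $|u'X-a_u|$ are unique, and $\sigma_u>0$ because $F_u$ has no atom at $a_u$. Unique medians are continuous under weak convergence, so $a_u$ and then $\sigma_u$ are continuous. So is $\mu_u$, by (5) and bounded convergence.

Let $c_u$ be one of $a_u$ and $a_u\pm\sigma_u$, and let $u_n\to u$. Then $F_{u_n}(c_{u_n}+s)\to F_u(c_u+s)$ for $s=0$ and for all but countably many $s$. Since the difference quotients converge uniformly in $u$, the derivatives are continuous in $u$.

Now assume B3, and suppose first that $w(r)/r$ has bounded variation. With $r=1/(1+|z|)$ we have $K(z)=w(r)$ and $|z|K(z)=(1-r)w(r)/r$. Hence the continuous functions $K_\gamma$ and $\psi_\gamma$ have uniformly bounded variation. Each is a uniform limit of sums $\sum c_i1\{y\le t_i\}$, $t_i\le\infty$, with a common bound on $\sum|c_i|$. Now apply (E1) and (E2).

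Suppose instead that the logarithmic moment is finite. By (5), a grid of mesh $\varepsilon$ in $(u,\gamma)$ covers the functions $K_\gamma(u'x)$ and $\psi_\gamma(u'x)$ by $O(\varepsilon^{-d-3})$ brackets of width $O(\min\{1,\varepsilon(1+\|x\|)\})$. The squared $L^2(F)$ width is

$$O\big(\varepsilon+P(1+\|X\|>\varepsilon^{-1/2})\big)=O(|\log\varepsilon|^{-p}).$$

Thus $\log N_{[\,]}(\eta)=O(\eta^{-2/p})$, and (E1)–(E3) apply because $p>1$. ∎

**Proof of Lemma 2.** Fix an outcome for which the conclusions of (E4) hold. Then

$$\mathbb G_ng_n\to\mathbb Gg\quad\text{whenever }g_n,g\in\mathcal F\text{ and }g_n\to g\ \ F\text{-a.e.}\tag{6}$$

It suffices to prove convergence along every sequence $u_n\to u$, since on a compact space this implies uniform convergence to a continuous limit. A subscript $n$ will denote a quantity in direction $u_n$. Recall that $F_u$ has no atom at $a_u$ or $a_u\pm\sigma_u$.

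For fixed $s$, (6), B1 and Lemma 1 give

$$\sqrt n\Big(F_n\{u_n'x\le a_n+s/\sqrt n\}-\tfrac12\Big)\to\mathbb G1\{z\le0\}+sf_u^0 .$$

The limit is positive for $s>A(u)$ and negative for $s<A(u)$. Hence $\sqrt n(\hat a_n-a_n)\to A(u)$. Using this, we obtain in the same way

$$\sqrt n\Big(F_n\{|u_n'x-\hat a_n|\le\sigma_n+s/\sqrt n\}-\tfrac12\Big)\to\mathbb G1\{|z|\le1\}+(s+A(u))f_u^++(s-A(u))f_u^- .$$

This limit changes sign at $s=S(u)$, so $\sqrt n(\hat\sigma_n-\sigma_n)\to S(u)$.

Finally put $\gamma_n=(\mu_n,a_n,\sigma_n)$ and $\hat\gamma_n=(\mu_n,\hat a_n,\hat\sigma_n)$. Since $\int\psi_{\gamma_n}(u_n'x)\,dF=0$,

$$\sqrt n(\hat\mu_n-\mu_n)=\frac{\mathbb G_n\psi_{\hat\gamma_n}(u_n'x)+\int\sqrt n\,(\psi_{\hat\gamma_n}-\psi_{\gamma_n})(u_n'x)\,dF}{\int K_{\hat\gamma_n}(u_n'x)\,dF_n}.$$

By (5) and (6), the denominator tends to $D_u$, and the first term of the numerator tends to $\mathbb G[(u'x-\mu_u)K(z)]$. The remaining integrand is bounded by (5). Wherever $z\ne0$, and hence almost everywhere, it tends to

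$$-\frac{u'x-\mu_u}{\sigma_u}K'(z)\big(A(u)+zS(u)\big).$$

Bounded convergence gives (2). ∎

**Proof of Theorem 1.** Fix an outcome for which Lemma 2 holds, and put

$$\rho(u)=\lambda\sigma_u-(u'\theta-\mu_u),\qquad H_n(u)=\sqrt n\,\big(\hat\mu_u-\mu_u+\lambda(\hat\sigma_u-\sigma_u)\big).$$

The function $\rho$ is continuous and nonnegative, with zero set $V$. Also $H_n\to Z+\lambda S$ and $\hat\sigma_u\to\sigma_u$ uniformly. For large $n$, the point $\hat t_n=\sqrt n(T_n-\theta)$ minimizes

$$M_n(t):=\sqrt n\,\big(O(\theta+t/\sqrt n,F_n)-\lambda\big)=\sup_{\|u\|=1}\frac{u't-H_n(u)-\sqrt n\,\rho(u)}{\hat\sigma_u}.\tag{7}$$

We claim that $M_n(t_n)\to M(t)$ whenever $t_n\to t$. Restricting (7) to $V$ gives $\liminf M_n(t_n)\ge M(t)$. Choose $u_n$ attaining the supremum to within $1/n$. The lower bound forces $\sqrt n\rho(u_n)$ to stay bounded, so every limit point of $u_n$ lies in $V$. Dropping the term $-\sqrt n\rho(u_n)$ then gives $\limsup M_n(t_n)\le M(t)$, which proves the claim.

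Since $M_n(\hat t_n)\le M_n(0)$, every $u\in V$ satisfies

$$u'\hat t_n\le H_n(u)+\hat\sigma_uM_n(0).$$

The right side is bounded uniformly in $u$ and in large $n$, so B2 shows that $\hat t_n$ is bounded. If $\hat t_n\to t$ along a subsequence, then for every $s$,

$$M(t)=\lim M_n(\hat t_n)\le\lim M_n(s)=M(s).$$

Thus all limit points lie in $\mathcal M$. This proves (i) and (ii).

For (iii), suppose that $t_1\ne t_2$ both minimize $M$. Their midpoint $t_0$ does too. Let $U\subset V$ be the nonempty set of directions attaining $M(t_0)$. For $u\in U$, the affine term indexed by $u$ is no larger at $t_1$ or $t_2$ than at $t_0$, so $u\perp t_1-t_2$. This is impossible if $d=1$.

If $d=2$, then $U$ is $\{v\}$ or $\{v,-v\}$ for some $v$. In the first case, compactness of $V$ gives $M(t_0-\varepsilon v)<M(t_0)$ for small $\varepsilon>0$, a contradiction. In the second case $\pm v\in V$, so $\lambda=-\lambda=0$ and $V$ is the whole circle. The odd function $(u't_0-Z(u))/\sigma_u$ then attains its maximum at both $v$ and $-v$, so it vanishes identically. Hence $U$ is the whole circle, again a contradiction. ∎

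**Proof of Theorem 2.** Here $a_u,\mu_u,\sigma_u$ refer to a contaminated sample $Y$. For each $u$, choose $h$ points of $Y$ whose projections are nearest to $a_u$, and call them the *core*. We use three elementary facts.

* **(F1)** $|\mu_u-a_u|\le C_0\,\mathrm{MAD}(u'Y)\le C_0\sigma_u$, where $C_0=2C/\min_{[1/2,1]}w$. Indeed, each weight times the corresponding absolute deviation is at most $C\,\mathrm{MAD}(u'Y)$, and at least half of the weights are at least $\min_{[1/2,1]}w$.
* **(F2)** Every core point $y$ satisfies $|u'y-a_u|\le2\sigma_u$, by the definition of $\mathrm{MAD}_k$.
* **(F3)** If an interval contains $h$ of the projections, then it contains $a_u$, because $h>n/2$. Its length is therefore at least $\sigma_u$.

(i) When $d=1$, $T$ is the weighted mean. If fewer than half of the points are replaced, it stays bounded by (F1) and by (F3) with $k=1$. Now either add $t$ to $\lfloor(n+1)/2\rfloor$ of the points, or subtract $t$ from the others. The two resulting estimates differ by $t$, so that many replacements cause breakdown.

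(ii) Put $m=h-d$. The hypotheses give $d+1\le h\le n-1$ and $n-m\ge h$. By general position and compactness of the sphere, the projections of any $d+1$ original points have range bounded away from zero. So (F2) gives $\delta>0$, depending only on $X^n$, such that

$$\sigma_u\ge\delta\quad\text{whenever the core contains }d+1\text{ original points.}\tag{8}$$

*Lower bounds.* If at most $m$ points are replaced, at least $h$ original points remain. By (F3) and (F1), $a_u$, $\sigma_u$ and $\mu_u$ are then bounded uniformly in $u$ and $Y$. Hence $O(x,Y)\to\infty$ as $\|x\|\to\infty$, uniformly in $Y$. To exclude breakdown, it is therefore enough to bound $\inf_xO(x,Y)$.

With fewer than $m$ replacements, (8) applies to every $u$, so $O(0,Y)$ is bounded. Thus $\mathrm{BP}\ge m/n$.

Now let every subsample of size $n-m$ be regular. Suppose that samples $Y^s$ with $m$ replacements satisfy $\inf_xO(x,Y^s)\to\infty$. Let $y_s$ be one of the new points of $Y^s$. Along a subsequence, the retained points are fixed and one of two cases occurs:

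* $y_s$ converges. Let $x$ be its limit.
* $\|y_s\|\to\infty$ and $y_s/\|y_s\|\to v$. By regularity, choose $x$ on all hyperplanes parallel to $v$ that contain $d$ retained points.

Since $O(x,Y^s)\to\infty$, (F1) gives directions $u_s$ and numbers $\Lambda_s\to\infty$ such that

$$|u_s'x-a_s|>\Lambda_s\sigma_s,\tag{9}$$

where $a_s$ and $\sigma_s$ are the median and scale of $u_s'Y^s$. The left side is bounded, so $\sigma_s\to0$. By (8), the core eventually consists of $d$ retained points and all $m$ new points. Along a further subsequence these retained points are $X_1,\dots,X_d$, say, and $u_s\to u$ and $a_s\to\beta$.

By (F2), the points $X_1,\dots,X_d$ span the hyperplane $\Pi=\{y:u'y=\beta\}$, and $u_s'y_s-a_s\to0$. This last relation gives $u'x=\beta$ in the first case and $u'v=0$ in the second. Either way $x\in\Pi$. Write $x=\sum\alpha_iX_i$ with $\sum\alpha_i=1$. Then (F2) gives

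$$|u_s'x-a_s|\le2\sigma_s\sum|\alpha_i|,$$

which contradicts (9). Thus $\mathrm{BP}\ge(m+1)/n$ in the regular case.

*Upper bounds.* Place all the new points at one site $y$. Write $O(\cdot,Y)=\max(O_1,O_2)$. Here $O_1$ is the supremum of $|u'x-\mu_u|/\sigma_u$ over the directions whose core contains a copy of $y$, and $O_2$ is the supremum over the other directions. An empty supremum is $0$. By (F1), (F2) and (8),

$$O_1(y)\le C_0+2,\qquad O_2(x)\le\big(\|x\|+\sup_u|\mu_u|\big)/\delta.\tag{10}$$

Moreover $O_1$ is convex and $O_2$ is Lipschitz. In particular $O(y,Y)<\infty$.

First use $m+1$ copies of $y$. At least $d$ original points remain. Fix $d$ of them and take $y$ off their hyperplane. Each hyperplane through $y$ and $d-1$ of these points contains $h$ points of $Y$. By (F3) and (F1), $O(\cdot,Y)=\infty$ off that hyperplane. These $d$ hyperplanes meet only at $y$, so $T(Y)=y$. Letting $\|y\|\to\infty$ gives $\mathrm{BP}\le(m+1)/n$.

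Finally, suppose that some $n-m$ original points violate regularity for a unit vector $v$. Let $Y^s$ consist of these points and $m$ copies of $y_s=sv$. Suppose that $x_s=T(Y^s)$ converges to a point $x$ along some sequence $s\to\infty$. Some hyperplane $\{y:u'y=\beta\}$ through $d$ retained points, with $u\perp v$, misses $x$.

Consider the vectors $u+\beta v/s$, which tend to $u$. Their inner products with those $d$ points tend to $\beta$, and their inner products with $y_s$ equal $\beta$. By (F3) and (F1), the scale in these directions tends to $0$ and the weighted mean tends to $\beta$. Since $u'x\ne\beta$, we get $O(x_s,Y^s)\to\infty$.

By (10), both $O_1(y_s)$ and $O_2(x_s)$ stay bounded. Also $O(x_s,Y^s)\le O(y_s,Y^s)<\infty$. So for large $s$,

$$\max\{O_1(y_s),O_2(x_s)\}<O_1(x_s)<\infty .$$

A small step from $x_s$ toward $y_s$ lowers $O_1$ by convexity, and keeps $O_2$ below $O_1(x_s)$ by continuity. This contradicts the minimality of $x_s$. Hence $T(Y^s)$ is unbounded, and $\mathrm{BP}\le m/n$.

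(iii) Almost every sample is in general position; fix one such sample. Lift each point $x$ to $(x,1)\in\mathbb R^{d+1}$. Any $d$ lifted points span a linear hyperplane. Let $\mathcal L$ be the finite family of nonzero intersections of collections of these hyperplanes.

The sample is regular if no member of $\mathcal L$ lies in $\{x_{d+1}=0\}$. Indeed, the data hyperplanes parallel to $v$ are those whose lifts contain $(v,0)$. The intersection of these lifts then also contains a vector $(x,1)$, and $x$ is a common point.

For $t\in\mathbb R^d$, the map $\phi_t(x)=x/(1+t'x)$ acts on lifts, up to scalars, as the invertible linear map

$$(x,x_{d+1})\mapsto(x,\ x_{d+1}+t'x).$$

So $\phi_t(X^n)$, when defined, is regular unless some member of $\mathcal L$ lies in $\{x_{d+1}+t'x=0\}$. This excludes only a null set of $t$.

Regularity is a semialgebraic, hence Borel, condition. By Fubini's theorem there is one $t$ for which $\phi_t(X^n)$ is regular for almost every $X^n$. Since $\phi_t$ is a diffeomorphism between open sets of full measure, almost every sample is regular. ∎
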